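\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exploit}{\mathrm{Exploit}}
\newcommand{\pibar}{\bar{\pi}}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\E}{\mathbb{E}}

\title{Virtual Double Oracle Revisited:\\ An Elementary Proof of the Insertion-Cost Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual Double Oracle (VDO) solves two-player zero-sum games by running multiplicative weights on growing strategy populations. Wang, Aristi Reina and Papadaki bound its regret and exploitability in terms of a cost paid at each expansion, using a logarithmic potential and Hoeffding's lemma. We prove their theorem, with the same hypotheses and constants, from a closed formula for the played distribution and one scalar inequality. Each takes a few lines to verify, and no outside result is invoked. For exploitability we give a still simpler argument: multiplying the two players' normalising constants produces a difference of squares, which yields a slightly sharper bound with no regret analysis. Both arguments extend to discounted VDO. We also show that the linear insertion budget, previously assumed, holds whenever exact best responses are computed at bounded intervals.
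\end{abstract}

\section{Introduction}
\label{sec:intro}

Large zero-sum games are often solved over small populations of strategies that an oracle enlarges with best responses, as in Double Oracle~\citep{mcmahan2003} and PSRO~\citep{lanctot2017}. Online Double Oracle~\citep{dinh2022} runs multiplicative weights updates (MWU) on each population and restarts whenever it grows. Virtual Double Oracle (VDO), due to \citet{wang2026}, avoids the restart by giving each newcomer the weight that its past losses would have earned. Their main theorem states that population growth then affects regret only through an additive \emph{insertion cost}.

\textbf{The existing proof.}\quad
\citet[Appendix~A.1]{wang2026} follow the logarithm of the total weight through learning steps and expansions. They control each learning step by citing Hoeffding's lemma, and obtain exploitability by adding the two regrets. The analytic work lies in the cited lemma. Its usual proofs bound the second derivative of a log-moment-generating function and apply Taylor's theorem. The familiar elementary substitute, $e^x\le 1+x+x^2$, restricts the learning rate and doubles the term $\eta T/2$, so it does not recover the theorem.

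\textbf{Replacing the exponential by a line.}\quad
We bound the exponential by a linear function, which can simply be averaged. For one player, an inequality of \citet{delyon2009} supplies a line that gives the required constant at every learning rate. For two players the chord is enough, because their expected losses are opposite.

\textbf{Contributions.}\quad
(1)~We give a complete elementary proof of the main theorem of \citet{wang2026} (Theorem~\ref{thm:vdo}); it occupies \S\ref{sec:closed} and \S\ref{sec:regret}.
(2)~We prove a sharper exploitability bound that uses neither regret nor any form of Hoeffding's lemma (Theorem~\ref{thm:gap}).
(3)~We derive the linear insertion budget for exact oracles (Corollary~\ref{cor:budget}) and carry both theorems over to discounted VDO (Theorem~\ref{thm:dvdo}).
The original proof is already short, and the gain in (1) is mainly one of prerequisites. Section~\ref{sec:discussion} says which steps are removed and which remain.

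\section{Background}
\label{sec:background}

\textbf{Games, losses and regret.}\quad
Players $i=1,2$ have finite strategy sets $S_i$ and bilinear utilities $u_i$ with values in $[-1,1]$, where $u_1(\pi_1,\pi_2)=-u_2(\pi_2,\pi_1)$. In round $t=1,\dots,T$, player $i$ plays a distribution $\pi_i^t$ on a nonempty population $\Pi_i^t\subseteq S_i$. The populations are nested, $\Pi_i^1\subseteq\dots\subseteq\Pi_i^{T+1}=\Pi_i^{\fin}$. Write
\[
\ell_i^t(s)=-u_i(s,\pi_{-i}^t),\qquad
L_i^t(s)=\sum_{r=1}^t\ell_i^r(s),\qquad
\mu_{i,t}=\langle\pi_i^t,\ell_i^t\rangle,\qquad
\pibar_i^t=\frac1t\sum_{r=1}^t\pi_i^r ,
\]
with $L_i^0=0$. The game is zero-sum, so $\mu_{1,t}+\mu_{2,t}=0$. Regret against the final population is
\[
R_{i,T}=\sum_{t=1}^T\mu_{i,t}-\min_{s\in\Pi_i^{\fin}}L_i^T(s).
\]
By linearity, $L_i^t(s)=-t\,u_i(s,\pibar_{-i}^t)$. The exploitability of the average profile over the final populations is therefore
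\begin{equation}
\Exploit_{\Pi^{\fin}}
:=\sum_{i=1}^2\max_{s\in\Pi_i^{\fin}}u_i(s,\pibar_{-i}^T)
=-\frac1T\sum_{i=1}^2\min_{s\in\Pi_i^{\fin}}L_i^T(s).
\label{eq:exploit}
\end{equation}
Full-game exploitability $\Exploit_S$ has $S_i$ in place of $\Pi_i^{\fin}$. We drop the index $i$ when discussing a single player.

\textbf{Virtual Double Oracle.}\quad
Fix $\eta>0$. VDO starts with unit weights, plays the normalised weights, and multiplies the weight of $s$ by $e^{-\eta\ell^t(s)}$ in round $t$. If the population then grows, each weight is set to $\exp(\eta t\,u_i(s,\pibar_{-i}^t))=e^{-\eta L^t(s)}$. In both cases,
\begin{equation}
\pi^{t+1}(s)\propto e^{-\eta L^t(s)}\qquad(s\in\Pi^{t+1},\ 0\le t\le T).
\label{eq:vdo}
\end{equation}
The last distribution $\pi^{T+1}$ is defined but not played. Except in Corollary~\ref{cor:budget}, we assume nothing about which strategies are added, or when.

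\begin{definition}[Insertion cost, \citealp{wang2026}]
\label{def:cost}
Let $q_t=\pi^{t+1}(\Pi^{t+1}\setminus\Pi^t)<1$ be the probability given to the strategies added after round $t$. Set
\[
\mathcal I_t=\sum_{r=1}^t\ln\frac1{1-q_r},\qquad C_t=\ln|\Pi^1|+\mathcal I_t .
\]
\end{definition}

Here $1/(1-q_t)$ is the factor by which the newcomers increase the total weight. The cost is thus the same whether they are inserted together or one at a time.

\section{An Elementary Analysis of VDO}
\label{sec:vdo}

\subsection{A Closed Form for the Played Distribution}
\label{sec:closed}

Let $Z_t=\langle\pi^t,e^{-\eta\ell^t}\rangle$ be the normalising constant of the update in round $t$.

\begin{lemma}[Played distribution]
\label{lem:closed}
For any loss sequence, the distributions~\eqref{eq:vdo} satisfy
\[
\pi^{t+1}(s)=\frac{e^{-\eta L^t(s)-C_t}}{Z_1\cdots Z_t}\qquad(s\in\Pi^{t+1},\ 0\le t\le T).
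\]
\end{lemma}

\begin{proof}
For $t=0$ both sides are $1/|\Pi^1|$. For $t\ge1$, the incumbents $s\in\Pi^t$ share probability $1-q_t$, so $\pi^{t+1}(s)=(1-q_t)\,\pi^t(s)e^{-\eta\ell^t(s)}/Z_t$, and the formula holds for them by induction. It then holds for the newcomers too, since both sides are proportional to $e^{-\eta L^t(s)}$.
\end{proof}

A probability is at most one, so
\begin{equation}
e^{-\eta L^T(s)-C_T}\le Z_1\cdots Z_T\qquad(s\in\Pi^{\fin}).
\label{eq:key}
\end{equation}

\subsection{From the Closed Form to Regret}
\label{sec:regret}

\begin{theorem}[VDO bound, {\citealp[Theorem~4]{wang2026}}]
\label{thm:vdo}
For every $\eta>0$ and every sequence of expansions, VDO satisfies
\[
R_{i,T}\le\frac{C_{i,T}}{\eta}+\frac{\eta T}{2}\quad(i=1,2),
\qquad
\Exploit_{\Pi^{\fin}}\le\frac{C_{1,T}+C_{2,T}}{\eta T}+\eta .
\]
\end{theorem}

\begin{proof}
The function $(1+x+x^2/3)\,e^{-x+x^2/6}$ has derivative $(x^3/9)\,e^{-x+x^2/6}$, so its minimum is the value $1$ at $x=0$. This is Delyon's inequality, $e^{x-x^2/6}\le1+x+x^2/3$. In particular,
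\[
e^{x-\eta^2/6}\le 1+x+\eta^2/3\qquad(|x|\le\eta).
\]
Put $x=-\eta\ell^t(s)$, average over $s\sim\pi^t$, and use $1+y\le e^y$:
\begin{equation}
Z_t\le e^{\eta^2/6}\bigl(1-\eta\mu_t+\eta^2/3\bigr)\le e^{-\eta\mu_t+\eta^2/2}.
\label{eq:step}
\end{equation}
Now~\eqref{eq:key} gives $-\eta L^T(s)-C_T\le-\eta\sum_t\mu_t+\eta^2T/2$ for every $s\in\Pi^{\fin}$, which is the regret bound. The second bound follows because $\mu_{1,t}+\mu_{2,t}=0$ and~\eqref{eq:exploit} give $T\,\Exploit_{\Pi^{\fin}}=R_{1,T}+R_{2,T}$.
\end{proof}

\subsection{Exploitability without Regret}
\label{sec:gap}

The convergence rate of VDO uses only the exploitability bound. For that bound, even the estimate~\eqref{eq:step} can be dropped. We multiply the two players' inequalities, as \citet{koufogiannakis2014} do for packing and covering.

\begin{theorem}[VDO: direct exploitability bound]
\label{thm:gap}
For every $\eta>0$ and every sequence of expansions, VDO satisfies
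\[
\Exploit_{\Pi^{\fin}}\le\frac{C_{1,T}+C_{2,T}}{\eta T}+\frac{2\ln\cosh\eta}{\eta}.
\]
\end{theorem}

\begin{proof}
On $[-1,1]$ the convex function $e^{-\eta x}$ lies below its chord $\cosh\eta-x\sinh\eta$. Since $\mu_{2,t}=-\mu_{1,t}$,
\[
Z_{1,t}Z_{2,t}\le(\cosh\eta-\mu_{1,t}\sinh\eta)(\cosh\eta+\mu_{1,t}\sinh\eta)\le\cosh^2\eta .
\]
Apply~\eqref{eq:key} to each player's best final strategy and multiply. By~\eqref{eq:exploit},
\[
\exp\bigl(\eta T\,\Exploit_{\Pi^{\fin}}-C_{1,T}-C_{2,T}\bigr)\le(\cosh\eta)^{2T}.\qedhere
\]
\end{proof}

Comparing power series gives $\cosh\eta<e^{\eta^2/2}$, so this is strictly sharper than the second bound of Theorem~\ref{thm:vdo}. If $C_{i,T}\le ck$ for both players at the rate $\eta=\sqrt{2ck/T}$, where $k=\max_i|\Pi_i^{\fin}|$, either bound gives the rate $2\sqrt{2ck/T}$ of \citet[Corollary~5]{wang2026}. They support this budget with measurements. For an exact oracle it can be proved, because a newcomer has had only a few rounds in which to overtake the previous best response.

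\begin{corollary}[Insertion budget with exact responses]
\label{cor:budget}
Suppose each population starts with one strategy and grows only at checks. A check at the end of round $t$ computes one exact best response to $\pibar_{-i}^t$ and adds it if it is absent. If each player checks at least once in every $m$ consecutive rounds, then
\[
C_{i,T}\le(k-1)(\ln2+2\eta m),
\qquad
\Exploit_S\le\frac{2k\ln2}{\eta T}+\eta+\frac{4mk}{T}.
\]
\end{corollary}

Appendix~\ref{app:budget} contains the proof. For fixed $m$, a run with $\eta=\sqrt{K/T}$ and $k\le K\le T$ therefore has full-game exploitability $O(\sqrt{K/T})$.

\section{Discounted VDO}
\label{sec:dvdo}

Discounted VDO (dVDO) has a further parameter $1\le\beta<\infty$. Put $\gamma=\eta/\beta$. When a player's population grows after round $t$, its weights are reset to $e^{-\gamma L^t(s)}$; all other updates use the rate $\eta$. Let $\rho^{t+1}\propto e^{-\gamma L^t}$ on $\Pi^{t+1}$, and let $C_T^\gamma$ be the cost of Definition~\ref{def:cost} with $\rho$ in place of $\pi$.

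\begin{theorem}[dVDO bounds]
\label{thm:dvdo}
Theorems~\ref{thm:vdo} and~\ref{thm:gap} hold for dVDO with $C_{i,T}$ replaced by $\beta C_{i,T}^\gamma$.
\end{theorem}

The regret statement is Theorem~7 of \citet{wang2026}. Both proofs above use the algorithm only through~\eqref{eq:key}, so it is enough to establish that inequality with the new cost. Appendix~\ref{app:dvdo} does so.

\section{Related Work}
\label{sec:related}

\textbf{Growing populations.}\quad
VDO, dVDO, the insertion cost and the statement of Theorem~\ref{thm:vdo} are due to \citet{wang2026}, whose proof is the only earlier one we know. \citet{mourtada2017} treat growing expert sets by crediting a newcomer with the learner's past loss. \citet{gofer2013} bound regret in terms of the number of experts that are ever in the lead. Corollary~\ref{cor:budget} is a bound of that kind for VDO, since an exact best response is a leader.

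\textbf{Exponential weights and scalar inequalities.}\quad
For a fixed population, Lemma~\ref{lem:closed} is the standard product formula for exponential weights~\citep{cesabianchi2006}. Adding regrets to bound exploitability follows \citet{freund1999}. The conclusion of~\eqref{eq:step} is the lemma of \citet{hoeffding1963} on $[-1,1]$. The scalar inequality from which we derive it comes from the concentration bounds of \citet{delyon2009}. The derivation is short enough that it may have been noticed before, and we claim no priority for it.

\textbf{Coupling the two players.}\quad
Cancelling the players' first-order terms inside one potential goes back to \citet{grigoriadis1995}. The product of the two total weights is used by \citet[Lemma~1]{koufogiannakis2014}, also with linear upper bounds on the exponential, and by \citet[Lemma~1]{vanapeldoorn2019}. These works analyse sampled play on strategy sets given in advance. Theorem~\ref{thm:gap} applies their idea to exact updates on growing populations.

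\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What is simpler.}
The full theorem now rests on one induction and the sign of $x^3$. Compared with the original proof completed by a standard proof of Hoeffding's lemma, it needs no log-moment-generating function, no second-derivative or variance bound, and no Taylor remainder. For exploitability, two steps disappear altogether: the estimate~\eqref{eq:step} and the passage through regret.

\paragraph{Scope and limitations.}
For individual regret, our proof is more elementary than the original but follows the same overall plan, and it is not much shorter than the original combined with the variance proof of Hoeffding's lemma. Lemma~\ref{lem:closed} is a normalised form of the telescoping in \citet{wang2026}, and~\eqref{eq:step} reproves the estimate they cite. There is a reason that estimate remains: the regret bound for arbitrary loss sequences already implies it (Appendix~\ref{app:necessary}). A proof that treats the opponent as arbitrary must therefore be strong enough to yield Hoeffding's lemma. All our results assume exact payoffs and a fixed learning rate. Tuning that rate requires a bound on the population sizes of the resulting run, and Corollary~\ref{cor:budget} does not cover approximate oracles.

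\appendix

\section{Proof of Corollary~\ref{cor:budget}}
\label{app:budget}

Fix a player and a round $t$. Let $\sigma<t$ be the last earlier round with a check, or $\sigma=0$ if there is none, so that $t-\sigma\le m$. Then $\Pi^t$ contains a minimiser $a$ of $L^\sigma$ over the full strategy set; when $\sigma=0$, every strategy is one. Each round changes a difference of cumulative losses by at most $2$, so
\begin{equation}
L^t(a)\le L^t(b)+2m\qquad\text{for all }b\in S.
\label{eq:lead}
\end{equation}

\paragraph{Insertion cost.}
If $b$ is added after round $t$, then~\eqref{eq:vdo} and~\eqref{eq:lead} give
\[
q_t=\pi^{t+1}(b)\le e^{2\eta m}\pi^{t+1}(a)\le e^{2\eta m}(1-q_t).
\]
Hence $1/(1-q_t)\le1+e^{2\eta m}\le2e^{2\eta m}$. There are at most $k-1$ insertions and $|\Pi^1|=1$, which proves the bound on $C_T$.

\paragraph{Full-game exploitability.}
Taking $t=T$ in~\eqref{eq:lead} for both players gives $\Exploit_S\le\Exploit_{\Pi^{\fin}}+4m/T$. By Theorem~\ref{thm:vdo},
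\[
\Exploit_S\le\frac{2(k-1)(\ln2+2\eta m)}{\eta T}+\eta+\frac{4m}{T}
\le\frac{2k\ln2}{\eta T}+\eta+\frac{4mk}{T}.
\]

\section{Proof of Theorem~\ref{thm:dvdo}}
\label{app:dvdo}

Let $Y_t=\langle\rho^t,e^{-\gamma\ell^t}\rangle$. Lemma~\ref{lem:closed}, applied to $\rho$ at rate $\gamma$ with the realised losses, gives $e^{-\gamma L^T(s)-C_T^\gamma}\le Y_1\cdots Y_T$ for $s\in\Pi^{\fin}$.

Split the rounds into maximal intervals on which the player's population is constant. On such an interval $a+1,\dots,b$, we have $\pi^{a+1}=\rho^{a+1}$, and the two sequences then follow MWU at rates $\eta$ and $\gamma$. With $G=L^b-L^a$, unrolling these updates gives the two equalities in
\[
\prod_{t=a+1}^bY_t
=\langle\pi^{a+1},e^{-\gamma G}\rangle
\le\langle\pi^{a+1},e^{-\eta G}\rangle^{1/\beta}
=\prod_{t=a+1}^bZ_t^{1/\beta}.
\]
The inequality is concavity of $x^{1/\beta}$; it is the comparison of rates used by \citet[Appendix~B.1]{wang2026}. Multiplying over the intervals and raising to the power $\beta$ gives
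\[
e^{-\eta L^T(s)-\beta C_T^\gamma}\le Z_1\cdots Z_T\qquad(s\in\Pi^{\fin}).
\]
This is~\eqref{eq:key} with $\beta C_T^\gamma$ in place of $C_T$, so the proofs of Theorems~\ref{thm:vdo} and~\ref{thm:gap} apply unchanged.

\section{The Regret Bound Implies Hoeffding's Lemma}
\label{app:necessary}

This appendix supports the discussion in Section~\ref{sec:discussion} and is not used in any proof above. It applies the classical method of random losses~\citep{vovk1998,cesabianchi2006} to a population that never grows.

\begin{proposition}[Necessity of the one-step estimate]
\label{prop:necessary}
Fix $\eta>0$ and $\kappa\in\mathbb R$. Suppose that uniformly initialised MWU on $N$ strategies satisfies $\eta R_T\le\ln N+\kappa T$ for all $N$, all $T$ and all losses in $[-1,1]$. Then every finitely supported random variable $X\in[-1,1]$ satisfies $\ln\E e^{-\eta X}\le-\eta\,\E X+\kappa$.
\end{proposition}

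\begin{proof}
Let $P$ be the law of $X$, let $Z=\E e^{-\eta X}$, and let $\nu$ be the mean of the law $Q(x)=P(x)e^{-\eta x}/Z$. Fix $\varepsilon>0$, and let $B$ be the set of sequences of length $T$ whose average is within $\varepsilon$ of $\nu$. For large $T$, Chebyshev's inequality gives $Q^{\otimes T}(B)\ge1/2$, so
\[
p:=P^{\otimes T}(B)\ge\tfrac12Z^Te^{\eta T(\nu-\varepsilon)}.
\]
Take $N=\lceil T/p\rceil\le2T/p$ and draw all losses independently from $P$. The learner's expected loss is $T\,\E X$. With probability at least $1-e^{-T}$, some strategy has its loss sequence in $B$, so $\E\min_sL^T(s)\le T(\nu+\varepsilon+2e^{-T})$. Taking expectations in the assumed bound gives
\[
\eta T\bigl(\E X-\nu-\varepsilon-2e^{-T}\bigr)
\le\ln(4T)-T\ln Z-\eta T(\nu-\varepsilon)+\kappa T.
\]
Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

With $\kappa=\eta^2/2$, the conclusion is the outer inequality in~\eqref{eq:step}. For $X=\pm1$ with mean $\mu$, the proposition gives $\kappa\ge\ln(\cosh\eta-\mu\sinh\eta)+\eta\mu$. At $\mu=0$ the right side equals $\ln\cosh\eta$ and has derivative $\eta-\tanh\eta>0$, so $\kappa>\ln\cosh\eta$. Theorem~\ref{thm:gap} therefore cannot be obtained by adding two worst-case regret bounds of this form.

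\end{document}
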